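# A Necessary and Sufficient Condition for the Convergence of ADMM with the BFGS Update in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Yamashita replaced the linear solve in the alternating direction method of multipliers (ADMM) for minimizing \(g(Ax)\) by one quasi-Newton step. The constant Hessian \(M\) is approximated by BFGS updates of an initial operator \(B_0\). We determine which \(B_0\) guarantee convergence when the updates are never stopped. We work in Hilbert spaces, assume that \(M\) and \(B_0\) are positive definite, and use no proximal term in the second subproblem.

If \(\ker A^*\) is infinite-dimensional, the method converges weakly for every closed convex \(g\) admitting a KKT point, and from every initial point, if and only if \(B_0-M\) is a Hilbert–Schmidt operator. In particular, it is not enough that \(B_0-M\) is positive semidefinite, compact and small in norm. Sufficiency needs no assumption on the kernel and comes with the rate \(o(1/k)\) for the squared KKT residual. The result also has a quantitative form. If \(M/2\preceq B_0\preceq 2M\) and the dimension of \(x\) is between 5 and \(\dim\ker A^*\), the best constant in the \(O(1/k)\) bound is exponential in the squared Hilbert–Schmidt norm of the relative initial error.

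**Keywords:** alternating direction method of multipliers, BFGS update, variable metric, Hilbert–Schmidt operator, global convergence, divergence.

## 1 Introduction

We study the convex problem

\[
\text{minimize}\quad g(y)\qquad\text{subject to}\quad Ax-y=0,\quad x\in X,\ y\in Y. \tag{1.1}
\]

Here \(X\) and \(Y\) are real separable Hilbert spaces, \(A:X\to Y\) is a bounded linear operator, and \(g:Y\to\mathbb R\cup\{\infty\}\) is proper, closed and convex. Both problem classes of Gu and Yamashita [13] have this form. To minimize \(\sum_i f_i(A_ix)\), one stacks the \(A_i\). To minimize \(\sum_i f_i(x_i)\) subject to \(\bar Ax=\bar b\), one takes \(Ax=(\bar Ax,x)\) and includes the indicator function of \(\{\bar b\}\) in \(g\).

The ADMM [8, 9] alternately minimizes the augmented Lagrangian

\[
L_\beta(x,y,\lambda)=g(y)-\langle\lambda,Ax-y\rangle+\tfrac\beta2\|Ax-y\|^2,\qquad\beta>0,
\]

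in \(x\) and in \(y\). Each \(x\)-step is a linear system with the same operator \(M=\beta A^*A\). Gu and Yamashita [12, 13] avoid this system by learning \(M\) from the steps \(s_k=x^{k+1}-x^k\):

\[
\begin{aligned}
x^{k+1}&=x^k+B_k^{-1}(A^*\lambda^k+\beta A^*y^k-Mx^k),\\
y^{k+1}&=\arg\min_y L_\beta(x^{k+1},y,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}-y^{k+1}),\\
B_{k+1}&=B_k+\frac{Ms_k\otimes Ms_k}{\langle s_k,Ms_k\rangle}-\frac{B_ks_k\otimes B_ks_k}{\langle s_k,B_ks_k\rangle}.
\end{aligned}\tag{1.2}
\]

Here \((u\otimes u)x=\langle u,x\rangle u\), and \(B_{k+1}=B_k\) if \(s_k=0\). We call (1.2) ADM-BFGS. It is a proximal ADMM with the variable proximal operator \(B_k-M\).

The convergence theory of variable metric ADMM requires the proximal operators to decrease, up to summable relative increases. See [10, 16] for finite dimensions and [1, 4] for Hilbert spaces. The BFGS update need not behave in this way. The theorems in [12, 13, 14] therefore assume such a condition, or enforce it by stopping or damping the updates, and [12] leaves the unmodified method open. In the experiments of [12], that method needs far fewer iterations than there are variables. This calls for a guarantee that is independent of the dimension, and so we pose the question in Hilbert space.

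Two conditions on \(B_0\) suggest themselves. The first is \(B_0\succeq M\), which BFGS preserves [12] and on which [13] is built. The second is compactness of \(B_0-M\), under which quasi-Newton methods for smooth problems converge locally superlinearly (Griewank [11]). We show that even both together are insufficient. Our results are the following, for positive definite \(M\) and \(B_0\) and for problems with a KKT point.

1. If \(B_0-M\) is Hilbert–Schmidt, ADM-BFGS converges weakly and its squared KKT residual is \(o(1/k)\) (Theorem 3.3). No order relation between \(B_0\) and \(M\) is needed.
2. If \(B_0-M\) is not Hilbert–Schmidt and \(\dim\ker A^*=\infty\), then some \(g\) and some initial point make the iterates unbounded (Theorem 4.5). This is the main result. It holds for every such pair \((A,B_0)\).
3. If \(M/2\preceq B_0\preceq2M\) and \(5\le\dim X\le\dim\ker A^*\), the worst-case constant of the method is exponential in \(\|M^{-1/2}B_0M^{-1/2}-I\|_{HS}^2\), with matching bounds up to absolute constants (Theorems 3.3 and 4.4).

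The first result combines known tools. These are the Douglas–Rachford form of ADMM with errors [7], square-summable relative errors [15], the trace–determinant function of Byrd and Nocedal [5], and the residual estimates of [6, 17].

The other two rest on a new construction, which borrows three known facts. Douglas–Rachford iterates for two nearly parallel lines spiral slowly [2]. A product of slowly turning projections moves a vector with little loss, as exploited in [18, 19]. Finally, a convex function can be built from prescribed subgradients as a supremum of affine functions [20].

Section 2 puts the method in a normalized form. Section 3 proves convergence, Section 4 proves the converse, and Section 5 concludes.

## 2 ADM-BFGS as an inexact fixed point iteration

### 2.1 Assumptions and notation

**Assumption 2.1.** \(M\) and \(B_0\) are bounded, self-adjoint, and bounded below by a positive multiple of the identity.

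This is assumed throughout. Write \(w=(x,y,\lambda)\). A KKT point satisfies \(Ax=y\), \(A^*\lambda=0\) and \(-\lambda\in\partial g(y)\). We call \(g\) *admissible* if it is proper, closed and convex and (1.1) has a KKT point.

The inclusion \(-\lambda^k\in\partial g(y^k)\) holds for all \(k\ge1\). We therefore measure distances and KKT residuals by

\[
\|w\|^2=\beta\|Ax\|^2+\beta\|y\|^2+\beta^{-1}\|\lambda\|^2,
\]
\[
\operatorname{res}_k^2=\beta\operatorname{dist}(y^k,\operatorname{ran}A)^2+\beta^{-1}\operatorname{dist}(\lambda^k,\ker A^*)^2 .
\]

When \(B_0-M\) is compact, let \(\mu_j\) be the eigenvalues of \(M^{-1}B_0\), with multiplicity, and put

\[
\psi(\mu)=\mu-1-\log\mu,\qquad \Psi=\sum_j\psi(\mu_j),\qquad \Phi=\sum_j\min\{(\mu_j-1)^2,1\}.
\]

Each of these sums is finite exactly when \(B_0-M\) is Hilbert–Schmidt. If \(M/2\preceq B_0\preceq2M\), then

\[
\Psi\le\Phi=\|M^{-1/2}B_0M^{-1/2}-I\|_{HS}^2. \tag{2.1}
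\]

The letters \(c\) and \(C\) denote positive absolute constants, which may change from line to line.

### 2.2 Normalization

After dividing \(g\), \(\lambda^k\) and \(B_k\) by \(\beta\), we may take \(\beta=1\). We give \(X\) the inner product \(\langle x,Mx'\rangle\) and write \(B_k\) for \(M^{-1}B_k\). Then \(A\) is an isometry. We may thus regard \(X\) as a closed subspace of \(Y\), with \(M=I\) and \(X^\perp=\ker A^*\). Neither the Hilbert–Schmidt property nor the \(\mu_j\) change. All proofs use this normalization.

Let \(\Pi\) be the orthogonal projection onto \(X\), let \(\Pi^\perp=I-\Pi\), and put \(\nu^k=-\lambda^k\). The method reads

\[
\begin{gathered}
r_k=\Pi(y^k-\nu^k)-x^k,\qquad x^{k+1}=x^k+B_k^{-1}r_k,\\
z^{k+1}=x^{k+1}+\nu^k,\qquad y^{k+1}=\operatorname{prox}_g(z^{k+1}),\qquad \nu^{k+1}=z^{k+1}-y^{k+1}.
\end{gathered}\tag{2.2}
\]

Put \(E_k=I-B_k^{-1}\), and let \(P_k\) be the orthogonal projection of \(X\) onto \(s_k^\perp\). The inverse form of the BFGS update is

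\[
E_{k+1}=P_kE_kP_k. \tag{2.3}
\]

Thus the update depends on the direction of \(s_k\) but not on its length. The error of the \(x\)-step and its relative size are

\[
e_k=r_k-s_k=E_kr_k,\qquad \epsilon_k=\|e_k\|/\|r_k\|,
\]

with \(\epsilon_k=0\) if \(r_k=0\).

For \(z\in Y\), let \(y=\operatorname{prox}_g(z)\) and \(\nu=z-y\), and define \(D(z)=\Pi\nu+\Pi^\perp y\). Then \(z-D(z)=\Pi y+\Pi^\perp\nu\). Monotonicity of \(\partial g\) gives

\[
\|D(z)-D(z')\|^2+\|z-D(z)-z'+D(z')\|^2=\|y-y'\|^2+\|\nu-\nu'\|^2\le\|z-z'\|^2. \tag{2.4}
\]

The zeros of \(D\) are the points \(z^*=y^*+\nu^*\) that come from KKT points. Put \(p_k=\Pi\nu^k\) and \(d^k=D(z^k)\). For \(k\ge1\), (2.2) gives

\[
z^{k+1}=z^k-d^k-e_k,\qquad r_k=p_{k-1}-2p_k,\qquad p_k=\Pi d^k,\qquad\operatorname{res}_k=\|d^k\|. \tag{2.5}
\]

## 3 Convergence of ADM-BFGS

In this section \(g\) is admissible.

### 3.1 Preliminaries

**Lemma 3.1.** Let \(D(z^*)=0\). For \(1\le j\le N\),

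\[
\|z^{N+1}-z^*\|^2+\frac12\sum_{k=j}^N\|d^k\|^2\le\big(\|z^j-z^*\|^2+\|p_{j-1}\|^2\big)\prod_{k=j}^N(1+18\epsilon_k^2). \tag{3.1}
\]

Moreover, for \(k\ge1\),

\[
\|d^{k+1}\|^2+\tfrac12\|d^{k+1}-d^k\|^2\le\|d^k\|^2+2\|e_k\|^2. \tag{3.2}
\]

*Proof.* By (2.4) and (2.5),

\[
\|z^{k+1}-z^*\|\le\big(\|z^k-z^*\|^2-\|d^k\|^2\big)^{1/2}+\|e_k\|. \tag{3.3}
\]

Since \(\|r_k\|^2\le3\|p_{k-1}\|^2+6\|p_k\|^2\), the Cauchy–Schwarz inequality gives

\[
\|z^{k+1}-z^*\|^2\le(1+18\epsilon_k^2)\big(\|z^k-z^*\|^2-\|d^k\|^2+\tfrac16\|p_{k-1}\|^2+\tfrac13\|p_k\|^2\big).
\]

As \(\|p_k\|\le\|d^k\|\), the quantity \(\|z^k-z^*\|^2+\frac16\|p_{k-1}\|^2+\frac12\sum_{i=j}^{k-1}\|d^i\|^2\) grows by a factor of at most \(1+18\epsilon_k^2\) in step \(k\). This proves (3.1).

With \(\Delta=d^{k+1}-d^k\), (2.4) gives \(\|\Delta\|^2\le-\langle\Delta,d^k+e_k\rangle\). Hence \(\|d^{k+1}\|^2\le\|d^k\|^2-\|\Delta\|^2-2\langle\Delta,e_k\rangle\), which implies (3.2). ∎

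**Lemma 3.2.** If \(B_0-I\) is Hilbert–Schmidt, then \(\sum_{k\ge0}\log(1+\epsilon_k^2)\le12\Psi\).

*Proof.* Let \(\Psi_k\ge0\) be the sum of \(\psi\) over the eigenvalues of \(B_k\). For \(s_k\ne0\), put \(s=s_k/\|s_k\|\) and write \(B_ks=qs+u\) with \(u\perp s\). In finite dimension the update adds \(1-\|B_ks\|^2/q\) to the trace and divides the determinant by \(q\) [5]. Therefore

\[
\Psi_k-\Psi_{k+1}=\psi(q)+\|u\|^2/q. \tag{3.4}
\]

In infinite dimension, compress \(B_k\) to an increasing sequence of finite-dimensional subspaces that contain \(s\) and \(B_ks\) and have dense union. These compressions commute with the update. The number \(e^{-\Psi_k}\) is the regularized determinant \(\det_2B_k\), which is continuous in the Hilbert–Schmidt norm of \(B_k-I\) [21, Chapter 9]. So (3.4) passes to the limit.

We have \(\epsilon_k^2=((q-1)^2+\|u\|^2)/(q^2+\|u\|^2)\). If \(q\ge1/2\), then

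\[
\psi(q)\ge\frac{(q-1)^2}{2\max\{q,1\}}\ge\frac{(q-1)^2}{8q^2},
\]

and so \(\epsilon_k^2\le8(\Psi_k-\Psi_{k+1})\). If \(q<1/2\), then \(1+\epsilon_k^2\le1+q^{-2}\le q^{-3}\) and \(\psi(q)\ge\frac14\log(1/q)\). In both cases \(\log(1+\epsilon_k^2)\le12(\Psi_k-\Psi_{k+1})\). Summing over \(k\) completes the proof. ∎

### 3.2 Global convergence for a Hilbert–Schmidt initial error

**Theorem 3.3.** Suppose that \(B_0-M\) is Hilbert–Schmidt and \(g\) is admissible. Then \(\{w^k\}\) converges weakly to a KKT point and \(\operatorname{res}_k^2=o(1/k)\). For every KKT point \(w^*\) and all \(k\ge1\),

\[
\|w^k-w^*\|^2+k\operatorname{res}_k^2\le Ce^{C\Psi}\|w^0-w^*\|^2. \tag{3.5}
\]

*Proof.* By Lemma 3.2, \(\Theta:=\prod_{k\ge0}(1+18\epsilon_k^2)\le e^{216\Psi}\). Let \(R=\|w^0-w^*\|\). We have \(\|p_0\|\le R\), \(\|r_0\|\le\sqrt3R\) and

\[
z^1-z^*=\Pi(y^0-y^*)+\Pi^\perp(\nu^0-\nu^*)-e_0 .
\]

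So (3.1) bounds both \(\sup_k\|z^k-z^*\|^2\) and \(\sum_k\|d^k\|^2\) by \(C\Theta R^2\). The bound on \(\|w^k-w^*\|\) follows from (2.4) and \(x^k=z^k-\nu^{k-1}\).

For \(k\ge2\) let \(m_k=\max\{\|d^k\|,\|d^{k-1}\|\}\). Since \(\|r_k\|\le3m_k\), (3.2) gives \(m_{k+1}^2\le(1+18\epsilon_k^2)m_k^2\). Therefore

\[
\frac k2\,m_k^2\le\Theta\sum_{j>k/2}m_j^2 .
\]

This proves the rest of (3.5) and the rate \(o(1/k)\).

Finally, \(\sum\|e_k\|\le(\sum\epsilon_k^2)^{1/2}(\sum\|r_k\|^2)^{1/2}<\infty\). By (3.3), \(\|z^k-z^*\|\) converges for every zero \(z^*\) of \(D\). The map \(I-D\) is nonexpansive and \(D(z^k)\to0\), so every weak cluster point of \(\{z^k\}\) is a zero of \(D\) by the demiclosedness principle. By Opial's lemma, these two properties imply that \(z^k\) converges weakly to a zero \(\bar z\) of \(D\); see [3]. Since \(y^k-\Pi z^k=\Pi^\perp y^k-\Pi\nu^k\to0\), we obtain

\[
(x^k,y^k,\nu^k)\rightharpoonup(\Pi\bar z,\Pi\bar z,\Pi^\perp\bar z).\qquad∎
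\]

### 3.3 What survives for a compact initial error

The next result shows that divergence caused by a compact error must be slow.

**Proposition 3.4.** If \(B_0-M\) is compact and \(g\) is admissible, then \(\|w^k\|=O(k^\delta)\) and \(\operatorname{res}_k^2=O(k^{-1+\delta})\) for every \(\delta>0\).

*Proof.* By (2.3), \(\|B_k\|\) and \(\|B_k^{-1}\|\) are bounded. Below, \(K\) denotes constants that depend only on these bounds.

Given \(\eta>0\), write \(E_0=E_0'+E_0''\) with self-adjoint summands, where \(E'_0\) has finite rank and \(\|E_0''\|\le\eta\). Propagate both summands by (2.3). Put \(\alpha_k=\|E_k's_k\|/\|s_k\|\), with \(\alpha_k=0\) if \(s_k=0\). Then \(\|E'_{k+1}\|_{HS}^2\le\|E'_k\|_{HS}^2-\alpha_k^2\), so \(\sum\alpha_k^2<\infty\). Since \(e_k=B_kE_ks_k\) and \(E_k''s_{k-1}=0\),

\[
\|e_k\|\le K\alpha_k\|r_k\|+K\eta\|s_k-s_{k-1}\|.
\]

For \(k\ge3\), (2.5) gives

\[
\|s_k-s_{k-1}\|\le2\|d^k-d^{k-1}\|+\|d^{k-1}-d^{k-2}\|+\|e_k\|+\|e_{k-1}\|.
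\]

Let \(S=\sum_{k=j}^N\|e_k\|^2\) and \(Q_j=\sum_{i=j-2}^j\|d^i\|^2\). Summing (3.2) and using the last two inequalities, together with \(\|e_{j-1}\|^2\le KQ_j\), we get

\[
S\le K\Big(\eta^2+\sum_{k\ge j}\alpha_k^2\Big)(Q_j+S).
\]

As \(\eta\) and \(N\) are arbitrary, \(\sum_{k\ge j}\|e_k\|^2=o(Q_j)\). In particular, (3.2) gives \(Q_N\le6Q_j\) for all large \(j\) and all \(N\ge j\).

Put \(U_N=\|z^1-z^*\|+\sum_{k=1}^N\|e_k\|\). Induction with (3.3) shows that

\[
\|z^{N+1}-z^*\|^2+\sum_{k=1}^N\|d^k\|^2\le U_N^2 .
\]

Hence \(NQ_N\le CU_N^2\) for large \(N\), and \(U_{2N}-U_N=o(\sqrt{NQ_N})=o(U_N)\). It follows that \(U_N=O(N^\delta)\) for every \(\delta>0\), which gives both assertions. ∎

## 4 Necessity of the Hilbert–Schmidt condition

We first show that an oscillation of amplitude \(\rho\), coupled to an error of size \(\theta\) in \(E_k\), pushes \(x\) sideways by about \(|\theta|\rho\). If \(x\) already has length \(R\) in that direction, its squared length gains about \(|\theta|\rho R\) and loses about \(\rho^2\). A suitable \(\rho\) therefore multiplies it by \(1+c\theta^2\). We then chain such oscillations, using one eigenvalue of the initial error for each.

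### 4.1 A five-dimensional example

Let \(b\in(1,3)\) solve \(\arcsin(1/b)+\sqrt{b^2-1}=\pi\), and put \(\ell=\sqrt{1+b^2}<4\). Take \(X=\mathbb R^2\oplus\mathbb Rv\) with a unit vector \(v\), and \(Y=X\oplus\mathbb R^2\). For \(\omega>0\) and \(\theta\in\mathbb R\), set

\[
\begin{gathered}
g(\xi,t,\eta)=\|\omega\xi+\eta\|_1,\qquad E_0=\theta\,(v+a_0)\otimes(v+a_0),\\
x^0=y^0=(1,b)\in\mathbb R^2\subset X,\qquad\nu^0=0.
\end{gathered}\tag{4.1}
\]

Here \(a_0\in\mathbb R^2\subset X\) is one of the two unit vectors orthogonal to \((1,b)\).

The multipliers have the form \(\nu^k=(\omega\eta_k,0,\eta_k)\). Let \(\xi_k\) be the first block of \(z^k\), and let \(e_k'\) be the first block of \(e_k\). Then \(\xi_1=(1,b)\), \(\eta_0=0\), and for \(k\ge1\),

\[
\eta_k=\operatorname{clip}\frac{\eta_{k-1}+\omega\xi_k}{1+\omega^2},\qquad
\xi_{k+1}=\xi_k-\omega\eta_k-e'_k,\qquad
r_k=\omega(\eta_{k-1}-2\eta_k), \tag{4.2}
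\]

where clip is the projection onto \([-1,1]^2\). Put \(\zeta_k=(\xi_k,\eta_{k-1})\). This is \(z^k\) without its \(v\)-coordinate.

**Lemma 4.1.** There is an absolute constant \(\theta_*\in(0,1/8]\) with the following property. If \(|\theta|\le\theta_*\) and \(0<\omega\le\theta_*\), and the sign of \(a_0\) is chosen according to that of \(\theta\), then:

- (i) \(\zeta_k\to0\) at a geometric rate;
- (ii) \(\lim_k\langle x^k,v\rangle\ge\frac34|\theta|\);
- (iii) \(\|p_k\|\ge\omega/2\) for \(k=\lceil\omega^{-2}\rceil\).

*Proof.* Throughout, \(|\theta|\) and \(\omega\) are small.

*Step 1: the BFGS recursion.* We claim that \(E_k=\theta_k\,u_k\otimes u_k\), where \(u_k=v+a_k\) and \(a_k\in\mathbb R^2\). Suppose this holds for \(k\) and that \(r_k\ne0\). Put

\[
\hat r_k=r_k/\|r_k\|,\qquad t_k=\langle a_k,\hat r_k\rangle,\qquad h_k=1-\theta_k\|u_k\|^2 .
\]

We set \(t_k=0\) if \(r_k=0\). The step \(s_k\) is parallel to \(\hat r_k-\theta_kt_ku_k\). This vector has inner product \(t_kh_k\) with \(u_k\) and squared norm \(1-(1+h_k)\theta_kt_k^2\). Computing \(P_ku_k\) proves the claim for \(k+1\), with

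\[
\begin{gathered}
a_{k+1}=a_k-\gamma_kt_k\hat r_k,\qquad\gamma_k=\frac{h_k}{1-\theta_kt_k^2},\\
\theta_{k+1}=\theta_k\Big(\frac{1-\theta_kt_k^2}{1-(1+h_k)\theta_kt_k^2}\Big)^2.
\end{gathered}\tag{4.3}
\]

Since \(|\theta_k|\|u_k\|^2=\|E_k\|\le2|\theta|\), we have \(\gamma_k=1+O(\theta)\). The identity \(\|a_{k+1}\|^2=\|a_k\|^2-\gamma_k(2-\gamma_k)t_k^2\) gives \(\|a_k\|\le1\) and \(\sum t_k^2\le2\). Consequently \(\theta_k=\theta(1+O(\theta))\), uniformly in \(k\) and \(\omega\).

Now \(e_k=\theta_kt_k\|r_k\|u_k\), so \(\sum\epsilon_k^2\le C\theta^2\). Every multiple of \(v\) is a zero of \(D\). Applying (3.1) with \(z^*=\langle z^j,v\rangle v\) gives \(\sum_{k\ge j}\|r_k\|^2\le C\|\zeta_j\|^2\). Hence

\[
\sum_{k\ge j}|t_k|\,\|r_k\|\le C\|\zeta_j\|. \tag{4.4}
\]

In particular \(\sum\|e_k\|\le C|\theta|\). As \(I-D\) is nonexpansive, \(\zeta_k\) stays within \(C|\theta|\) of the sequence obtained for \(\theta=0\), for all \(k\). Also,

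\[
\lim_k\langle x^k,v\rangle=-\sum_k\langle e_k,v\rangle=-\theta\Big(\sum_kt_k\|r_k\|+O(\theta)\Big). \tag{4.5}
\]

*Step 2: the shape of the trajectory.* First let \(\theta=0\). The two coordinates in (4.2) then evolve separately. In each coordinate, a step without clipping divides the complex number \(\xi_k+i\eta_{k-1}\) by \(1-i\omega\). The first coordinate starts at 1 and is never clipped.

The second coordinate starts at \(b\) and rotates until \(\eta\) reaches 1. This happens at \(k\omega=\arcsin(1/b)+o(1)\), with \(\xi=\sqrt{b^2-1}+o(1)\). From then on, \(\eta_k=1\) and \(\xi_{k+1}=\xi_k-\omega\) as long as \(\xi_k\ge\omega\). By the choice of \(b\), this phase ends at \(k\omega=\pi+o(1)\), with \(0\le\xi_k<\omega\). The modulus is then less than \(\sqrt{1+\omega^2}\), so no further clipping occurs. The second coordinate now lags the first by a quarter period.

Fix \(0<\tau_-<1<\tau_+\). Uniformly for \(\pi/\omega\le k\le2\tau_+/\omega^2\), we obtain

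\[
\begin{aligned}
\xi_k&=e^{-k\omega^2/2}(\cos k\omega,\ \sin k\omega)+o(1),\\
\eta_k&=e^{-k\omega^2/2}(\sin k\omega,\ -\cos k\omega)+o(1).
\end{aligned}\tag{4.6}
\]

We also obtain \(\|\eta_k\|\ge1/5\) for \(1/(4b\omega)\le k\le1/\omega^2\), with room to spare. By Step 1, both statements hold for \(\theta\neq0\) as well, where \(o(1)\) now refers to \((\theta,\omega)\to(0,0)\). Since \(e^{-1/2}>1/2\), assertion (iii) follows.

*Step 3: the turning angle.* Let \(\varphi_k\) be the signed angle from \(r_k\) to \(r_{k+1}\), and let \(J\) be the counterclockwise rotation by \(\pi/2\). We claim that

\[
\begin{aligned}
|\varphi_k|&\le C\omega&&\text{for }1\le k\le\tau_+/\omega^2,\\
\varphi_k&=\omega(1+o(1))&&\text{for }\tau_-/\omega^2\le k\le\tau_+/\omega^2.
\end{aligned}\tag{4.7}
\]

For \(k\omega\le1/(2b)\), induction in (4.2) shows that there is no clipping, that \(r_k\) is a negative multiple of \((1,b)\), and that \(e_k=0\). The direction of \(r_k\) is constant in this range.

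In every step, (4.2) gives \(\|\eta_{k+1}-\eta_k\|\le C\omega\). Hence \(r_k=-\omega\eta_k+O(\omega^2)\) and \(\|r_{k+1}-r_k\|\le C\omega^2\). The lower bound on \(\|\eta_k\|\) now gives \(|\varphi_k|\le C\omega\) for all \(k\le1/\omega^2\).

For \(\tau_-/(2\omega^2)\le k\le2\tau_+/\omega^2\), (4.6) excludes clipping, so \(\eta_k-\eta_{k-1}=\omega(\xi_k-\omega\eta_k)\). Together with (4.6), this yields

\[
\|r_k\|=\omega\big(e^{-k\omega^2/2}+o(1)\big),\qquad r_{k+1}-r_k=\omega Jr_k+o(\omega^2)
\]

in the second range of (4.7). The claim follows.

*Step 4: the displacement.* Put \(n_k=\langle a_k,J\hat r_k\rangle\), and choose the sign of \(a_0\) so that \(n_1=1\). We have \(t_1=0\), and (4.3) gives

\[
\begin{aligned}
t_{k+1}&=n_k\sin\varphi_k+(1-\gamma_k)t_k\cos\varphi_k,\\
n_{k+1}&=n_k\cos\varphi_k-(1-\gamma_k)t_k\sin\varphi_k .
\end{aligned}
\]

By (4.7), \(|t_k|\le C\omega\) and \(|n_{k+1}-n_k|\le C\omega^2\) for \(k\le\tau_+/\omega^2\). The indices \(k\le\tau_-/\omega^2\) therefore contribute \(O(\tau_-)\) to \(\sum t_k\|r_k\|\), and they change \(n_k\) by \(O(\tau_-)\).

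In the second range of (4.7),

\[
n_{k+1}=(1-\omega^2/2)n_k+o(\omega^2),\qquad t_{k+1}=\omega n_k+o(\omega).
\]

Thus \(n_k=(1+O(\tau_-))e^{-k\omega^2/2}+o(1)\), and this range contributes

\[
(1+O(\tau_-))\int_{\tau_-}^{\tau_+}e^{-\tau}\,d\tau+o(1).
\]

By (4.4) and (4.6), the remaining indices contribute \(O(e^{-\tau_+/2})+o(1)\).

Since \(\tau_-\) and \(\tau_+\) are arbitrary, \(\sum t_k\|r_k\|\to1\) as \((\theta,\omega)\to(0,0)\). Replacing \(a_0\) by \(-a_0\) amounts to reflecting \(v\), and so reverses the displacement. Hence (4.5) proves (ii).

Finally, fix \(\theta\) and \(\omega\). The zeros of \(D\) are exactly the multiples of \(v\), so \(\zeta_k\to0\) by Theorem 3.3. For large \(k\) there is no clipping, and

\[
\|\zeta_{k+1}\|\le\big((1+\omega^2)^{-1/2}+3\omega\epsilon_k\big)\|\zeta_k\|.
\]

As \(\epsilon_k\to0\), this proves (i). ∎

### 4.2 Convex functions with prescribed iterates

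We return to general \(X\subset Y\). Take \(x^0\in X\) and any sequence \(\{\nu^k\}_{k\ge0}\) in \(Y\) with \(p_0=0\). Set \(y^0=x^0\) and \(r_0=0\), and define

\[
r_k=p_{k-1}-2p_k,\qquad x^{k}=x^{k-1}+B_{k-1}^{-1}r_{k-1},\qquad y^k=x^k+\nu^{k-1}-\nu^k\qquad(k\ge1),
\]

with \(B_k\) updated by (2.3). We call this a *formal run*. By (2.2), it is the run of ADM-BFGS for \(g\) whenever \(\nu^k\in\partial g(y^k)\) for all \(k\ge1\).

The next lemma shows that approximate subgradient inequalities suffice if one extra dual coordinate is available. Put \(\delta_k=(k+2)^{-5}\).

**Lemma 4.2.** Consider a formal run and numbers \(G_k\ge0\), with \(\nu^k=0\) and \(G_k=0\) for all large \(k\). Let \(\bar x\) be the final value of \(x^k\). Suppose that

\[
G_k+\langle\nu^k,y^l-y^k\rangle\le G_l+\delta_k\qquad(k,l\ge1). \tag{4.8}
\]

Let \(u\in X^\perp\) be a unit vector orthogonal to all \(\nu^k\), and put \(\tilde\nu^k=\nu^k+u/(k+1)\). Then the formal run generated by \(\{\tilde\nu^k\}\) has the same \(x^k\), \(p_k\) and \(r_k\). It is the run of ADM-BFGS for a Lipschitz convex function \(g\ge0\) with \(g(\bar x)=0\). This function depends only on the projection onto the span of the \(\tilde\nu^k\).

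*Proof.* The first assertion holds because \(\Pi u=0\). The new \(y\)-iterates are \(\tilde y^k=y^k+\chi_ku\), where \(\chi_k=1/(k(k+1))\).

Let \(h\) be the convex function on \([0,1/2]\) with \(h(0)=0\) whose derivative interpolates the values \(h'(\chi_k)=1/(k+1)\) linearly. For \(l\ne k\), comparison with the two neighbors of \(\chi_k\) gives

\[
h(\chi_l)-h(\chi_k)-\frac{\chi_l-\chi_k}{k+1}\ \ge\ \frac12\Big(\frac1{k+1}-\frac1{k+2}\Big)(\chi_k-\chi_{k+1})\ \ge\ \delta_k .
\]

Define

\[
g(y)=\sup_{k\ge1}\big\{G_k+h(\chi_k)+\langle\tilde\nu^k,y-\tilde y^k\rangle\big\}.
\]

By (4.8) and the preceding inequality, the supremum at \(\tilde y^l\) is attained at \(k=l\). So \(\tilde\nu^l\in\partial g(\tilde y^l)\). The slopes are bounded, hence \(g\) is Lipschitz. The affine functions tend to zero pointwise as \(k\to\infty\), hence \(g\ge0\). Finally, \(g(\bar x)=\lim_l g(\tilde y^l)=0\). ∎

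### 4.3 Amplification by finitely many eigenvalues

**Proposition 4.3.** Let \(F,V\subset X\) be orthogonal subspaces of dimensions \(m\) and \(2m+2\), and let \(V'\subset X^\perp\) have dimension \(2m+3\). Let \(\kappa_1,\dots,\kappa_m\) be the eigenvalues of the compression of \(E_0\) to \(F\). Put

\[
\Gamma=\exp\Big(\frac{\theta_*^2}{32\ell^2}\sum_{j=1}^m\min\{\kappa_j^2,1\}\Big),\qquad X_0=\sum_{i=-2}^2B_0^i(F+V).
\]

For every \(k_0\) there are a Lipschitz convex function \(g\ge0\), a point \(\bar x\in X_0\), and an initial point with \(\|x^0\|=\|y^0\|=\|\nu^0\|=1\), such that:

- (a) \(g(\bar x)=0\) and \(\|\bar x\|\le1\);
- (b) \(g\) depends only on the projection onto \(X_0+V'\), and the iterates stay in this subspace;
- (c) \(r_k=0\) for \(k<k_0\) and for all large \(k\);
- (d) \(\sup_k\|x^k\|\ge\Gamma/2\) and \(\sup_k\sqrt k\,\|p_k\|\ge\Gamma/10\).

*Proof.* *Step 1: the geometry.* Let \(f_1,\dots,f_m\) be orthonormal eigenvectors of the compression. Split \(V\) into orthogonal planes \(W_1,\dots,W_{m+1}\). Split \(V'\) into orthogonal planes \(W_1',\dots,W'_{m+1}\) and a line, which we reserve for Lemma 4.2. Identify each plane with \(\mathbb R^2\), and let \(\Pi_j,\Pi_j'\) be the projections onto \(W_j,W_j'\). Let \(o_j\in W_j\) be the unit vector \((1,b)/\ell\).

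For \(j\le m\) put

\[
\vartheta_j=\theta_*\operatorname{sign}(\kappa_j)\min\{|\kappa_j|,1\},\qquad\sigma_j=|\vartheta_j|/(4\ell),
\]

and put \(\vartheta_{m+1}=0\), \(\sigma_{m+1}=1\). Define unit vectors by

\[
v_{m+1}=o_{m+1},\qquad v_j=\sigma_jo_j+\sqrt{1-\sigma_j^2}\;v_{j+1}.
\]

*Step 2: an idealized run.* We first build a formal run with one extra liberty. An index \(k\) with \(\nu^{k-1}=\nu^k=0\) may be declared a *steering index*. At such an index \(x\) does not move, but \(E_k\) is updated by (2.3) along a unit vector \(\hat s_k\) of our choice. Step 5 removes this liberty.

Start with \(x^0=v_1\) and \(\nu^k=0\) for \(k\le k_0\). Then perform stages \(j=1,\dots,m+1\). At the start of stage \(j\), the projection of \(x\) onto \(W_j+\dots+W_{m+1}\) will equal \(R_jv_j\), where \(R_1=1\). Put \(\rho_j=\sigma_jR_j/\ell\), so that \(\Pi_jx=\rho_j(1,b)\). Each stage has three parts.

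First, steer along an orthonormal basis of \(V+(I-\Pi_F)E_0F\), where \(\Pi_F\) projects onto \(F\). This subspace is orthogonal to \(F\). Afterwards the current operator \(E\) vanishes on \(V\), and \(Ef_i=\kappa_if_i\) for \(i\ge j\). For \(j=1\), the latter holds because the steering removes the part of \(E_0f_i\) outside \(F\). It persists because every update before the second part of stage \(i\) is along a vector orthogonal to \(f_i\).

Second, if \(j\le m\), let \(u=v_{j+1}+a_0\), where \(a_0\in W_j\) is the vector of Lemma 4.1 for \(\theta=\vartheta_j\). Steer along \(\sin\alpha\,f_j-\cos\alpha\,u/\sqrt2\) and then along \(f_j\). This replaces the summand \(\kappa_jf_j\otimes f_j\) of \(E\) by

\[
\tfrac18\kappa_j\sin^2(2\alpha)\,u\otimes u
\]

and changes nothing else. Since \(\theta_*\le1/8\), we can choose \(\alpha\) so that the coefficient is \(\vartheta_j\). Now \(V\) is invariant under \(E\), and \(E\) acts on it as in (4.1), with \(v=v_{j+1}\). In stage \(m+1\), \(E\) vanishes on \(V\) and \(v\) plays no role.

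Third, let \(K_j\) be the last steering index so far. For \(K_j<k\le N_j\), let \(\nu^k\in W_j+W_j'\) be \(\rho_j\) times the multiplier with index \(k-K_j\) in the example (4.1) with parameters \((\vartheta_j,\omega_j)\). Set \(\nu^{N_j+1}=0\). The next stage starts at index \(N_j+2\). We choose \(\omega_j\) and \(N_j\) in Step 3.

Since (2.3) is invariant under scaling of the step, the third part reproduces the example, scaled by \(\rho_j\) and translated. In particular,

\[
\nu^k\in\partial g_j(y^k)\quad(K_j<k\le N_j),\qquad\text{where }\ g_j(y)=\rho_j\|\omega_j\Pi_jy+\Pi_j'y\|_1. \tag{4.9}
\]

The closing step has \(r_{N_j+1}=p_{N_j}\in W_j\). Its length decays geometrically in \(N_j\), by Lemma 4.1(i). The whole stage moves \(x\) only within \(W_j+\mathbb Rv_{j+1}\). So \(R_{j+1}\) is well defined, and later stages do not change the components in \(W_j+W_j'\).

*Step 3: the time scales.* For \(k\le K_j\) we have \(\Pi_j'y^k=0\). These finitely many points and the number \(\rho_j\) do not depend on \(\omega_j\). Choose \(\omega_j\le\theta_*\) so small that

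\[
g_j(y^k)\le2^{-j-2}\delta_k\qquad(1\le k\le K_j). \tag{4.10}
\]

Geometric decay is faster than the decay of \(\delta_k\). By Lemma 4.1(i), every sufficiently large \(N_j\ge K_j+\lceil\omega_j^{-2}\rceil\) therefore satisfies

\[
g_j(y^l)\le\tfrac14\delta_{N_j},\qquad\|\Pi_jx^l\|\le2^{-j-1}\qquad(l>N_j). \tag{4.11}
\]

For \(j\le m\), Lemma 4.1(ii) allows us to require in addition that

\[
R_{j+1}\ge\sqrt{1-\sigma_j^2}\,R_j+\tfrac12\rho_j|\vartheta_j|=\Big(\sqrt{1-\sigma_j^2}+2\sigma_j^2\Big)R_j\ge(1+\sigma_j^2)R_j .
\]

Thus \(R_{m+1}\ge\exp(\frac12\sum_{j\le m}\sigma_j^2)=\Gamma\).

Put \(N=N_{m+1}+1\) and \(\nu^k=0\) for \(k\ge N\). At the start of the last stage, \(\|x^k\|\ge\Gamma\). By Lemma 4.1(iii), some index in that stage has

\[
\sqrt k\,\|p_k\|\ge\rho_{m+1}/2\ge\Gamma/8 .
\]

By (4.11), the final value of \(x^k\) has norm at most \(1/2\).

*Step 4: the subgradient inequalities.* Let \(G_k=\sum_{j:\,k\le N_j}g_j(y^k)\). We claim that

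\[
G_k+\langle\nu^k,y^l-y^k\rangle\le G_l+\tfrac12\delta_k\qquad(k,l\ge1). \tag{4.12}
\]

If \(k\) lies in no interval \((K_j,N_j]\), then \(\nu^k=0\), and \(G_k\le\delta_k/4\) by (4.10). If \(K_j<k\le N_j\), then (4.9) and (4.10) bound the left side by \(g_j(y^l)+\delta_k/4\). For \(l\le N_j\) we have \(g_j(y^l)\le G_l\). For \(l>N_j\) we have \(g_j(y^l)\le\delta_k/4\) by (4.11). This proves (4.12).

*Step 5: replacing the steering by short steps.* Define \(\pi_k\in X\) for \(0\le k<N\) by \(\pi_0=0\) and

\[
\pi_{k-1}-2\pi_k=\begin{cases}B_k\hat s_k&\text{if }k\text{ is a steering index},\\0&\text{otherwise.}\end{cases}
\]

For \(\varepsilon>0\), replace \(\nu^k\) by \(\nu^k+\varepsilon\pi_k\) for \(k<N\), and consider the resulting formal run. By induction, its step at a steering index is \(\varepsilon\hat s_k\), and its other steps with index less than \(N\) are unchanged. Hence it has exactly the same operators \(B_0,\dots,B_N\) as the idealized run.

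All its iterates differ from the idealized ones by \(O(\varepsilon)\), and they are constant for \(k>N\). So for small \(\varepsilon\), (4.12) implies (4.8) for \(k<N\), with the same numbers \(G_k\). For \(k\ge N\), the left side of (4.8) is zero. Lemma 4.2 now provides \(g\). For small \(\varepsilon\), assertions (a), (c) and (d) hold.

It remains to check (b). All steps with index less than \(N\) lie in \(U=F+V+B_0^{-1}F\). By induction, for \(k\le N\) the operator \(B_k-B_0\) has range in \(U+B_0U\), and \(B_k^{-1}-B_0^{-1}\) has range in \(U+B_0^{-1}U\). Thus every \(p_k\) lies in \(U+B_0U\), and the last step lies in \(U+B_0^{-1}U\). Both subspaces are contained in \(X_0\). ∎

**Theorem 4.4.** Suppose that \(B_0-M\) is Hilbert–Schmidt and \(5\le\dim X\le\dim\ker A^*\le\infty\). Then there are a Lipschitz admissible \(g\), a KKT point \(w^*\) and an initial point \(w^0\ne w^*\) such that

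\[
\min\Big\{\sup_k\|w^k-w^*\|^2,\ \sup_kk\operatorname{res}_k^2\Big\}\ge c\,e^{c\Phi}\|w^0-w^*\|^2 .
\]

*Proof.* Let \(F\) be spanned by eigenvectors of \(B_0\) belonging to the \(m\) largest terms of \(\Phi\). If \(\dim X=n<\infty\), take \(m=\lfloor(n-2)/3\rfloor\ge n/7\). Otherwise take \(m\) sufficiently large. In both cases these terms sum to at least \(\Phi/7\), and subspaces \(V,V'\) as in Proposition 4.3 exist.

Here \(\kappa_j=1-1/\mu_j\), and \(\min\{\kappa_j^2,1\}\ge\frac14\min\{(\mu_j-1)^2,1\}\). Hence \(\Gamma\ge e^{c\Phi}\). The point \(w^*=(\bar x,\bar x,0)\) is a KKT point with \(1\le\|w^0-w^*\|\le3\). The assertion follows from Proposition 4.3(d) and \(\operatorname{res}_k\ge\|p_k\|\). ∎

By (2.1), Theorems 3.3 and 4.4 match up to the absolute constants when \(M/2\preceq B_0\preceq2M\).

### 4.4 The characterization

**Theorem 4.5.** Suppose that Assumption 2.1 holds and \(\dim\ker A^*=\infty\). The following statements are equivalent.

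- (i) \(B_0-M\) is a Hilbert–Schmidt operator.
- (ii) For every admissible \(g\) and every \(w^0\), ADM-BFGS converges weakly to a KKT point.
- (iii) For every admissible \(g\) and every \(w^0\), the sequence \(\{x^k\}\) is bounded.
- (iv) For every admissible \(g\) and every \(w^0\), \(\operatorname{res}_k^2=O(1/k)\).

*Proof.* By Theorem 3.3, (i) implies the other statements, and (ii) implies (iii). Suppose that (i) fails. We construct one run that violates both (iii) and (iv).

We apply Proposition 4.3 for \(q=1,2,\dots\) in mutually orthogonal finite-dimensional subspaces \(X_q+V_q'\). Start with \(k_1=0\) and \(B^{(1)}=B_0\). Suppose that \(X_1,\dots,X_{q-1}\), an index \(k_q\), and a positive definite finite-rank perturbation \(B=B^{(q)}\) of \(B_0\) have been constructed. Let \(L\) be the orthogonal complement in \(X\) of

\[
\sum_{i=-2}^2B^i(X_1+\dots+X_{q-1}).
\]

The operator \(I-B^{-1}\) is bounded and not Hilbert–Schmidt. Since \(L\) has finite codimension, the same is true of its compression to \(L\). Its compressions to finite-dimensional subspaces \(F\subset L\) thus have bounded operator norm and arbitrarily large Hilbert–Schmidt norm. Choose \(F\) so that \(\Gamma\ge4^q\). Choose \(V\subset L\cap F^\perp\), and choose \(V'_q\subset X^\perp\) orthogonal to \(V_1',\dots,V'_{q-1}\).

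Apply Proposition 4.3 with initial operator \(B\) and \(k_0=k_q\). Call the resulting subspace \(X_q\). By the definition of \(L\), it is orthogonal to \(X_1,\dots,X_{q-1}\). Choose \(k_{q+1}>k_q\) so that this run has \(r_k=0\) for all \(k\ge k_{q+1}\), and let \(B^{(q+1)}\) be its final operator.

Scale the \(q\)-th run by \(2^{-q}\). If the proposition supplied the function \(\hat g\), the scaled run belongs to \(g^{(q)}(y)=4^{-q}\hat g(2^qy)\). This function is nonnegative and vanishes at a point \(\bar x_q\in X_q\) with \(\|\bar x_q\|\le2^{-q}\).

Let \(g=\sum_qg^{(q)}\). It is closed, convex and nonnegative, and it vanishes at \(\sum_q\bar x_q\in X\). Hence it is admissible. Let \(w^0\) be the sum of the scaled initial points, which converges in norm.

We claim that the run from \((w^0,B_0)\) is the sum of the scaled runs. The map \(\operatorname{prox}_g\) acts separately on the subspaces \(X_q+V_q'\). For \(k_q\le k<k_{q+1}\), only the \(q\)-th run can have a nonzero \(r_k\). By induction on \(k\), the operator \(B_k\) therefore equals that of the \(q\)-th run on this interval, and each component follows its own run. This proves the claim.

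Proposition 4.3(d) now gives

\[
\sup_k\|x^k\|\ge2^{q}/2,\qquad\sup_k\sqrt k\,\operatorname{res}_k\ge2^q/10
\]

for every \(q\). So (iii) and (iv) both fail. ∎

**Remark 4.6.** The logistic regression experiments in [13] use \(Ax=(Kx,x)\), so that \(M=\beta(I+K^*K)\), together with \(B_0=1.01\|M\|I\). This choice gives \(B_0\succeq1.01M\). In dimension \(n\) it has \(\Phi\ge10^{-4}n\), and in infinite dimension \(B_0-M\) is never Hilbert–Schmidt.

Consider instead \(B_0=\beta I\), which violates \(B_0\succeq M\) unless \(K=0\). If \(K\) is compact with singular values \(\varsigma_j\), then \(\Psi\le\frac12\sum_j\varsigma_j^4\). So (3.5) holds uniformly over any family of problems for which this sum is bounded. If the target space of \(K\) is infinite-dimensional, Theorem 4.5 shows that \(\sum_j\varsigma_j^4<\infty\) is also necessary for convergence on all admissible problems.

## 5 Conclusions

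For positive definite \(M\) and \(B_0\) and infinite-dimensional \(\ker A^*\), ADMM with the unmodified BFGS update converges on all admissible problems exactly when the initial error \(B_0-M\) is Hilbert–Schmidt. Positive semidefiniteness of the proximal operators is neither necessary nor sufficient. In finite dimension the method converges on every admissible problem, but under the dimension assumption of Theorem 4.4 its worst-case constant is at least exponential in \(\Phi\).

The counterexamples use widely separated time scales, and Proposition 3.4 shows that slow growth is unavoidable for compact errors. They limit what can be guaranteed and do not describe typical behavior. Our quantitative bounds do not match when some \(\mu_j\) are very large or very small. We have not treated necessity for finite-dimensional \(\ker A^*\), nor the limited memory update.
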